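\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pack}{pack}

\begin{document}

\title{Hidden independence in a random probabilistic source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The latent independent weight $\lambda(P)$ of a distribution $P$ on $\{0,1\}^d$ is the largest weight that a product of Bernoulli distributions can carry in a mixture representation of $P$. We determine how large this weight is by chance alone. If $P$ is drawn uniformly from all distributions on $\{0,1\}^d$, then $2^d\lambda(P)-b_d$ converges to the standard Gumbel law, for constants
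\[b_d=\tfrac12\, d\ln d+d\ln\ln d+d\ln(\pi\sqrt e/4)+o(d).\]
Although every marginal of $P$ is almost a fair coin, the biases of its optimal component follow the arcsine law. The nearly optimal components form a Poisson number of small clusters, which are almost mutually singular.
\end{abstract}

\maketitle

\section{Introduction}

Break the unit interval at $2^d-1$ independent uniform points, and assign the lengths of the pieces, in order, to the binary strings of length $d$. The resulting source $P$ is uniformly distributed over all probability distributions on $\{0,1\}^d$, so no structure has been built into it. Even so, it can be written in many ways as
\begin{equation}\label{eq:mix}
P=w\cdot Be(q_1)\otimes\cdots\otimes Be(q_d)+(1-w)\cdot P',
\end{equation}
with $w>0$ and $P'$ a probability distribution. Two choices of the biases $q_i$ suggest themselves. The marginals of $P$, which are all very close to $1/2$, allow a weight of order $2^{-d}$. The point mass at the most likely string does better: it allows the length of the longest piece, which is about $2^{-d}\,d\ln2$.

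Pearson and Lladser~\cite{PL} call the largest possible $w$ in~(\ref{eq:mix}) the \emph{latent independent weight} $\lambda(P)$, and propose it as a measure of the independence hidden in an unstructured source. Such a measure needs a baseline, so we ask: \emph{how much independence does a source contain by chance alone, and what does the component responsible for it look like?}

We show that both choices above fall short by an unbounded factor. There are constants $b_d$ such that, for each real $x$,
\[\Prob\big(2^d\lambda(P)\le b_d+x\big)\longrightarrow e^{-e^{-x}},\qquad b_d=\frac12\,d\ln d+d\ln\ln d+d\ln\frac{\pi\sqrt e}{4}+o(d)\]
(Theorem~\ref{thm:gumbel}). The optimal component is unique, and the empirical distribution of its biases tends to the arcsine law, which is the Jeffreys prior of a Bernoulli parameter. The components of weight at least $2^{-d}(b_d+x)$ fall into a Poisson number of well-separated clusters (Theorem~\ref{thm:shape}).

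\subsection{Related Work}

Latent weights with respect to general classes of models are studied in~\cite{PLcont}. The quantity $1-\lambda(P)$ is also the mixture index of fit of Rudas, Clogg and Lindsay~\cite{RCL} for the model of mutual independence; work on that index, such as~\cite{Rei}, concerns its estimation from samples of a given table. It is shown in~\cite{PL} that $\lambda(P)$ is attained at a vertex of a polyhedron, and this is our starting point. For a random source, the classical theory of the longest spacing~\cite{Dar} gives the lower bound $(1-o(1))2^{-d}d\ln2$. We know of no earlier work that determines even the order of $\lambda(P)$.

Two other problems are close to ours. The first is the best rank-one approximation of a Gaussian tensor, where nets~\cite{KT} and the Kac--Rice formula~\cite{DM} give upper bounds in which a factor $d\ln d$ also appears. There one maximizes an inner product, whereas~(\ref{eq:mix}) imposes $2^d$ separate inequalities. The second is Janson's Gumbel law for the largest empty homothet of a convex body in a fixed dimension~\cite{Jan87}. Our problem also concerns empty regions of a Poisson process, but the regions have varying shapes and depend on a growing number of parameters.

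Several of our tools are borrowed. The vertex count in Lemma~\ref{lem:count} is of the kind used for Poisson--Delaunay mosaics~\cite{ENR}. Lemma~\ref{lem:pair} uses double sampling~\cite{VC,HW}, and Lemma~\ref{lem:shatter} is a shattering statement in the spirit of~\cite{AC}. The upper bound in Lemma~\ref{lem:ifra} is due to Block and Savits~\cite{BS}, and the differential inequality in Lemma~\ref{lem:poisson} follows~\cite{Jan90}. The main difficulty is that a Gumbel law needs accuracy $o(1)$, while our explicit estimates have accuracy $o(d)$. We overcome it by exposing part of the randomness, which freezes the positions of the clusters, and then applying the Block--Savits inequality to each cluster separately.

\section{Vertices of a Random Source}

Let $\Omega:=\{0,1\}^d$. For $q\in[0,1]^d$ put $Q_q:=\otimes_{i=1}^d Be(q_i)$ and $w(q):=\min_{\omega}P(\omega)/Q_q(\omega)$, so that $\lambda(P)=\max_q w(q)$. We write $\sigma(x):=\sqrt{x(1-x)}$ and $\sigma_i:=\sigma(q_i)$. The \emph{arcsine law} $\alpha$ has density $1/(\pi\sigma)$ on $(0,1)$. Total variation distance is denoted by $\|\cdot\|$, and Euclidean length by $|\cdot|$.

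All limits are taken as $d\to\infty$, and $d$ is assumed to be large. An event holds \emph{with high probability} if its probability tends to $1$. We abbreviate
\[L:=d\ln d,\qquad \Delta:=d\ln\ln d,\qquad \beta_d:=\frac L2+\Delta+d\ln\frac{\pi\sqrt e}4.\]
For $t\ge2d$, the integral $\int_t^\infty u^de^{-u}\,du$ lies between $t^de^{-t}$ and $2t^de^{-t}$. Stirling's formula therefore gives
\begin{equation}\label{eq:stirling}
\frac{(\pi/2)^d}{\sqrt{d!}}\int_t^\infty u^de^{-u}\,du=e^{\beta_d-t+o(d)}\qquad\text{when }t\sim L/2.
\end{equation}

\subsection{Exponential Formulation}

Let $E=(E_\omega)_{\omega\in\Omega}$ consist of independent exponential variables of mean $1$, with sum $\Sigma$. Then $P:=E/\Sigma$ is uniformly distributed. Define
\[T(q):=\min_{\omega\in\Omega}\frac{E_\omega}{Q_q(\omega)},\qquad M:=\max_{q\in[0,1]^d}T(q),\qquad F_t:=\{q\in[0,1]^d\mid t\,Q_q\le E\}.\]
Thus $w(q)=T(q)/\Sigma$ and $\lambda(P)=M/\Sigma$, and $M\ge t$ exactly when $F_t\neq\emptyset$. Each $T(q)$ is itself exponential with mean $1$. By Chebyshev's inequality,
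\begin{equation}\label{eq:Sigma}
|2^{-d}\Sigma-1|\le2^{-d/3}\quad\text{with high probability}.
\end{equation}

The relation $e^{\ell(\omega)}=u\,Q_q(\omega)$ is a bijection between affine functions $\ell(x)=\theta_0+\sum_i\theta_ix_i$ and pairs $(u,q)\in(0,\infty)\times(0,1)^d$. Explicitly, $\theta_i=\ln\frac{q_i}{1-q_i}$ and $\theta_0=\ln u+\sum_i\ln(1-q_i)$. Call $(u,q)$ a \emph{vertex} if $u\,Q_q\le E$ and the \emph{contact set} $S:=\{\omega\mid u\,Q_q(\omega)=E_\omega\}$ affinely spans $\mathbb R^d$. These pairs are the vertices of the polyhedron $\{\ell\mid\ell\le\ln E\text{ on }\Omega\}$. Our first lemma includes a version of~\cite[Theorem 1]{PL}.

\begin{lemma}\label{lem:vertex}
The following hold almost surely.
\begin{enumerate}
\item The contact set $S$ of each vertex has $d+1$ elements, and the simplices $\conv(S)$ of distinct vertices have disjoint interiors.
\item $T$ has a unique maximizer $q^*$. The pair $(M,q^*)$ is a vertex, and $q^*$ lies in its simplex.
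\end{enumerate}
\end{lemma}
\begin{proof}
Any $d+2$ contacts would impose a nontrivial linear relation on the variables $\ln E_\omega$, which has probability zero. If $\ell,\ell'$ are vertices with contact sets $S,S'$, then $\ell-\ell'$ is nonnegative on $\conv(S)$ and nonpositive on $\conv(S')$. If the interiors meet, it vanishes on an open set, so $\ell=\ell'$. This proves (1).

Let $q$ maximize $T$. If $q_i\in\{0,1\}$, obtain $q'$ by replacing $q_i$ with $1-q_i$. Then $Q_q$ and $Q_{q'}$ have disjoint supports, so $MQ_q+(\min_\omega E_\omega)Q_{q'}\le E$. The left side is a multiple of a product distribution and has mass larger than $M$, a contradiction. Hence $q\in(0,1)^d$, and the function $\ell$ associated with $(M,q)$ maximizes $\sum_\omega e^{\ell(\omega)}$ over the polyhedron. This objective is strictly convex, so $\ell$ is a vertex. Its gradient at $\ell$ is $M\cdot(1,q)$, and must be a nonnegative combination of the active normals $(1,\omega)$, $\omega\in S$. Thus $q\in\conv(S)$.

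For uniqueness, given an affinely independent set $S$ of size $d+1$, let $u_S$ be the value of the objective at the affine function that interpolates $\ln E$ on $S$. If $\omega\in S\setminus S'$, then $u_S$ is strictly convex in $\ln E_\omega$, while $u_{S'}$ does not depend on it. So $u_S\ne u_{S'}$ almost surely.
\end{proof}

Under $\Ex_q$, let $Y_0,\dots,Y_d$ be independent samples from $Q_q$. Let $\mathcal Y:=\{Y_0,\dots,Y_d\}$, and let $A$ be the square matrix with columns $(1,Y_j)$.

\begin{lemma}\label{lem:count}
For each $t>0$ and each measurable $h\ge0$,
\[\Ex\sum_{\substack{\text{\rm vertices }(u,q)\\ u\ge t}}h(q,S)=\frac{\int_t^\infty u^de^{-u}\,du}{(d+1)!}\int_{(0,1)^d}\Ex_q\big[|\det A|\,h(q,\mathcal Y)\big]\prod_{i=1}^d\frac{dq_i}{\sigma_i^2}.\]
\end{lemma}
\begin{proof}
Fix an affinely independent set $S$ of size $d+1$, and let $A_S$ have columns $(1,\omega)$, $\omega\in S$. The coefficients $\theta$ of the function $\ell$ that interpolates $\ln E$ on $S$ have density $|\det A_S|\prod_{\omega\in S}\exp(\ell(\omega)-e^{\ell(\omega)})$. Given $\ell$, the other constraints hold with probability $\prod_{\omega\notin S}\exp(-e^{\ell(\omega)})$. The product of these expressions is
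\[|\det A_S|\;u^{d+1}e^{-u}\prod_{\omega\in S}Q_q(\omega).\]
Now substitute $d\theta=u^{-1}du\prod_i\sigma_i^{-2}dq_i$ and sum over $S$, noting that each $S$ has $(d+1)!$ orderings.
\end{proof}

\subsection{Geometric Estimates}

We use two published results. First, the convex hull of $d+1$ independent samples from an absolutely continuous distribution on $\mathbb R^d$ contains a given point with probability at most $2^{-d}$. This is due to Wagner and Welzl~\cite{WW}; for symmetric distributions it is Wendel's identity~\cite{Wen}. Second, if $f$ is a convex $1$-Lipschitz function of independent $[0,1]$-valued variables, then $\Prob(f>\Ex f+x)\le e^{-x^2/2}$ for $x>0$~\cite[Theorem 6.10]{BLM}.

\begin{lemma}\label{lem:upper}
Fix $k\ge2$. There is a product probability measure $\gamma=\otimes_{i=1}^d\gamma_i$ on $(0,1)^d$, with $\sum_i\|\gamma_i-\alpha\|=o(d)$, such that for $t\sim L/2$ and all Borel sets $B$,
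\[\Prob(M\ge t,\ q^*\in B)\le e^{\beta_d-t+d/k+o(d)}\,\gamma(B).\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:vertex}, the probability is at most the expectation in Lemma~\ref{lem:count}, with $h$ the indicator of $q\in B\cap\conv(S)$. We may ignore the null set of $q$ that lie on a hyperplane spanned by points of $\Omega$. For other $q$, the conditions $\det A\ne0$ and $q\in\conv(\mathcal Y)$ place $q$ in the interior of $\conv(\mathcal Y)$. That is an open condition on the samples, so its probability is at most $2^{-d}$: add Gaussian noise, apply~\cite{WW}, and let the noise vanish. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Ex_q\big[|\det A|;\ q\in\conv(\mathcal Y)\big]\le2^{-d}e^{d/k}\big(\Ex_q|\det A|^k\big)^{1/k}.
\end{equation}

The rows of $A$ are the all-ones vector $\one$ and independent vectors $y_1,\dots,y_d$, where $y_i$ has independent $Be(q_i)$ entries. Choose, as a function of $y_{i+1},\dots,y_d$, a subspace $V_i$ of codimension $i$ that contains these rows and $\one$. Then
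\[|\det A|\le\sqrt{d+1}\,\prod_{i=1}^d\dist(y_i,V_i).\]
Condition on $y_{i+1},\dots,y_d$. The mean of $y_i$ lies in $V_i$, so $\dist(y_i,V_i)$ has second moment $i\sigma_i^2$. By the concentration inequality, its $L^k$ norm is at most $\sigma_i\sqrt i+c_k$, where $c_k$ depends only on $k$. The distance is also at most $\sqrt{d+1}$, and it vanishes unless $y_i$ is nonconstant, which has probability at most $2d\sigma_i^2$. So its $L^k$ norm is also at most $2d\sigma_i^{2/k}$. Integrating out $y_1,y_2,\dots$ in turn, we obtain
\begin{equation}\label{eq:detmoment}
\big(\Ex_q|\det A|^k\big)^{1/k}\le\sqrt{d+1}\,\prod_{i=1}^d\big(\sigma_i\sqrt i+g(q_i)\big),\qquad g:=\min\{c_k,\,2d\sigma^{2/k}\}.
\end{equation}

Splitting the integral where $\sigma^2=d^{-k}$ shows that $\int_0^1g/\sigma^2=O(\ln d)$. Let $\gamma_i$ have density $(\sigma\sqrt i+g)/(m_i\sigma^2)$, where $m_i=\pi\sqrt i+O(\ln d)$ is the normalizing constant. Then $\|\gamma_i-\alpha\|=O(\ln d/\sqrt i)$ and $\prod_im_i=\pi^d\sqrt{d!}\,e^{O(\sqrt d\ln d)}$. Insert~(\ref{eq:holder}) and~(\ref{eq:detmoment}) in Lemma~\ref{lem:count}, and apply~(\ref{eq:stirling}).
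\end{proof}

Counting vertices does not by itself give a lower bound on $M$, because many vertices may sit close together. We will instead weight each vertex by the mass that a narrow Gaussian centered at $q$ gives to its simplex. The simplices do not overlap, so nearby vertices cannot accumulate much weight. The next lemma shows that this weighting costs no more than the factor $2^{-d}$ in~(\ref{eq:holder}).

\begin{lemma}\label{lem:lower}
Fix $\eta\in(0,1/4)$, and let $\nu_q$ be the Gaussian distribution on $\mathbb R^d$ with mean $q$ and covariance $(\eta^4/d)I$. Uniformly over $q$ with $\min_i\sigma_i\ge\eta$,
\[\Ex_q\big[|\det A|\;\nu_q(\conv(\mathcal Y))\big]\ge(1-\eta)^d\,2^{-d}\sqrt{d!}\;e^{-o(d)}\prod_{i=1}^d\sigma_i.\]
\end{lemma}
\begin{proof}
Let $f$ be uniform on the probability simplex in $\mathbb R^{d+1}$, and put $v:=f/|f|$. The mass $\nu_q(\conv(\mathcal Y))$ is $|\det A|/d!$ times the average over $f$ of the density of $\nu_q$ at $\sum_jf_jY_j$. Standardize the rows of $A$ as $\xi_i:=(y_i-q_i\one)/\sigma_i$, and let $\varphi_\rho$ be the centered normal density with variance $\rho^2$. The expectation in the lemma then equals
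\begin{equation}\label{eq:Phi}
\frac{\prod_i\sigma_i}{d!}\;\Ex\big[|f|^{-d}\,\Phi(f)\big],\qquad
\Phi(f):=\Ex_q\Big[\det(\one,\xi_1,\dots,\xi_d)^2\prod_{i=1}^d\varphi_{\rho_i}(\langle\xi_i,v\rangle)\Big],
\end{equation}
where $\rho_i:=\eta^2/(\sigma_i\sqrt d\,|f|)$. Call $f$ \emph{flat} if $\max_jv_j\le d^{-1/4}$ and $|f|\le2/\sqrt d$. Since $|f|\ge1/(2\sqrt d)$ always, a flat $f$ has $\eta^2\le\rho_i\le2\eta$.

Fix a flat $f$. By Fourier inversion,
\[\Gamma_i:=\Ex_q\big[\xi_i\xi_i^{\top}\varphi_{\rho_i}(\langle\xi_i,v\rangle)\big]=\frac1{2\pi}\int_{\mathbb R}e^{-\rho_i^2\zeta^2/2}\;\Ex_q\big[\xi_i\xi_i^{\top}e^{\mathrm i\zeta\langle\xi_i,v\rangle}\big]\,d\zeta.\]
The last expectation has operator norm at most $1$, by Cauchy--Schwarz. To evaluate it, let $\chi$ be the characteristic function of one entry of $\xi_i$. This entry has mean $0$ and variance $1$, and is bounded by $1/\eta$. For $\zeta$ in a bounded set, the expectation equals $\prod_j\chi(\zeta v_j)=e^{-\zeta^2/2}+O(d^{-1/4})$ times a matrix with diagonal entries $-\chi''(\zeta v_j)/\chi(\zeta v_j)=1+O(v_j)$ and off-diagonal entries $z_jz_{j'}$, where
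\[z_j:=-\mathrm i\,\chi'(\zeta v_j)/\chi(\zeta v_j)=\mathrm i\zeta v_j+O(v_j^2).\]
As $|z-\mathrm i\zeta v|=O(d^{-1/4})$, the expectation is $e^{-\zeta^2/2}(I-\zeta^2vv^{\top})+O(d^{-1/4})$ in operator norm. Since $\rho_i\ge\eta^2$, dominated convergence gives
\[\Gamma_i=\frac1{\sqrt{2\pi(1+\rho_i^2)}}\Big(I-\frac{vv^{\top}}{1+\rho_i^2}\Big)+o(1)\]
in operator norm, uniformly in $i$, $q$ and $f$. The eigenvalue of the main term on $v^\perp$ is at least $(1-2\eta^2)/\sqrt{2\pi}$, and its eigenvalue on $v$ is bounded away from $0$. So $\Gamma_i\succeq c\,(I-vv^{\top})$ in the semidefinite order, where $c:=(1-\eta)/\sqrt{2\pi}$.

A squared determinant is a positive semidefinite quadratic form in each of its rows. Hence $\Phi(f)$ depends on the $i$-th row and its weight only through $\Gamma_i$, and is monotone in $\Gamma_i$. Replace the weighted rows, one at a time, by $\sqrt c$ times independent standard Gaussian vectors in $v^\perp$. A standard Gaussian $d\times d$ matrix has mean squared determinant $d!$, and $\langle\one,v\rangle=1/|f|\ge1$. Therefore
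\[\Phi(f)\ge c^d\,d!\,\langle\one,v\rangle^2\ge c^d\,d!/|f|.\]

The radial projection $f\mapsto v$ carries the measure $|f|^{-d-1}df_1\cdots df_d$ to surface measure on the positive orthant of the unit sphere $\mathbb S^d$. A uniform point $v$ of this orthant corresponds to a flat $f$ with high probability, since $\max_jv_j=O(\sqrt{\ln d/d})$ and $1/|f|=\sum_jv_j\sim\sqrt{2d/\pi}$. Thus
\[\Ex\big[|f|^{-d-1};\ f\text{ flat}\big]\sim d!\;2^{-d-1}\operatorname{area}(\mathbb S^d)=2^{-d}(2\pi)^{d/2}\sqrt{d!}\;e^{O(\ln d)}.\]
Substituting the last two displays in~(\ref{eq:Phi}) proves the lemma.
\end{proof}

\section{Clusters of Independent Components}

\subsection{Poisson Formulation}

Let $X$ be a Poisson process of unit rate on $\Omega\times(0,\infty)\times(0,\infty)$. We call the three coordinates of a point its outcome, height and time. Let $X_t\subset\Omega\times(0,\infty)$ record the outcomes and heights of the points with time at most $t$. Define
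\[H_q:=\{(\omega,y)\mid 0<y<Q_q(\omega)\},\qquad F(\mathcal X):=\{q\in[0,1]^d\mid\mathcal X\cap H_q=\emptyset\}.\]
Each $H_q$ has measure $1$. The lowest heights of $X_t$ above the various outcomes are independent exponentials of rate $t$. So, for any one value of $t$, we may take $E$ to be $t$ times these heights, and then $F(X_t)=F_t$.

Put $\phi_i(q):=\arcsin\sqrt{q_i}$ and $D(q,q'):=|\phi(q)-\phi(q')|$. Unless stated otherwise, distances in $[0,1]^d$ refer to $D$. Note that $|q-q'|\le D(q,q')$. The affinity $\varrho:=\sum_\omega\sqrt{Q_q(\omega)Q_{q'}(\omega)}$ equals $\prod_i\cos(\phi_i(q)-\phi_i(q'))$, so the standard bounds $1-\varrho\le\|Q_q-Q_{q'}\|\le\sqrt{1-\varrho^2}$ give
\begin{equation}\label{eq:tv}
1-e^{-D(q,q')^2/2}\le\|Q_q-Q_{q'}\|\le D(q,q').
\end{equation}
The middle term is the measure of $H_q\setminus H_{q'}$.

Fix the scales
\[\epsilon:=\frac1{\ln d},\qquad r:=(\ln d)^{-1/4},\qquad R:=4d^{1/3},\qquad s:=\frac{2L}5.\]
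Let $\Net$ be a maximal $\epsilon$-separated subset of $[0,1]^d$. By comparison of volumes in the coordinates $\phi$, a ball of radius $x\ge\epsilon$ contains at most $(3x/\epsilon)^d$ points of $\Net$. In particular $\#\Net\le e^{L/2+O(\Delta)}$. Let $O_t$ be the set of points of $\Net$ within distance $\epsilon$ of $F(X_t)$. This set decreases with $t$, and $O_0=\Net$.

\begin{lemma}\label{lem:pair}
Uniformly over $a,b\in\Net$ and $0\le u\le t\le L$,
\[\Prob(a\in O_t,\ b\in O_u)\le\exp\Big(-t-u\big(1-e^{-D(a,b)^2/2}\big)+O(\Delta)\Big).\]
In particular, $\Prob(a\in O_t)\le e^{-t+O(\Delta)}$.
\end{lemma}
\begin{proof}
Let $J(q,q'):=(H_q\times(0,t])\cup(H_{q'}\times(0,u])$ and $J:=J(a,b)$. By~(\ref{eq:tv}), the measure $m$ of $J$ satisfies $t+u(1-e^{-D(a,b)^2/2})\le m\le2L$. On the event in the lemma, $X':=X\cap J$ is contained in some set $J\setminus J(q,q')$ of measure at most $2\epsilon L=2d$. Let $X''$ be an independent Poisson process of rate $2$ on $J$. By Markov's inequality, it has at most $8d$ points in that set with conditional probability at least $1/2$. So our probability is at most twice the probability that some set $J\setminus J(q,q')$ contains all of $X'$ and at most $8d$ points of $X''$.

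Condition on $\Xi:=X'\cup X''$, and let $n:=\#\Xi$. Each point of $\Xi$ belongs to $X'$ independently with probability $1/3$. A fixed subset $\Xi_0\subset\Xi$ contains all of $X'$ and at most $8d$ points of $X''$ with probability at most
\[2^{8d}\;\Ex\big[2^{-\#(X''\cap\Xi_0)};\ X'\subset\Xi_0\,\big|\,\Xi\big]=2^{8d}(2/3)^n.\]

On a finite set, $H_q$ has the same trace as some set $\{\ln y<\ell(\omega)\}$, with $\ell$ affine and no cases of equality. To see this, multiply $Q_q$ by a constant slightly below $1$, and then move $q$ slightly into $(0,1)^d$. The number of traces on $n$ points is thus at most the number of regions cut out by $n$ hyperplanes in $\mathbb R^{d+1}$, which is at most $\sum_{j\le d+1}\binom nj\le\epsilon^{-d-1}(1+\epsilon)^n$. The number of relevant sets $\Xi_0$ is at most the square of this. Since $n$ is Poisson with mean $3m$, our probability is at most
\[2^{8d+1}\epsilon^{-2d-2}\exp\big(m\,(2(1+\epsilon)^2-3)\big)=e^{-m+O(\Delta)}.\qedhere\]
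\end{proof}

We now define the clusters, using only what has happened by time $s$. Let $G$ be the set of $a\in O_s$ for which no $b\in O_s$ satisfies $r<D(a,b)\le R$. Since $2r\le R$, the relation $D\le r$ is an equivalence relation on $G$. We call its classes \emph{clusters}; distinct clusters are more than $R$ apart. For $t\in[L/2,L]$, define
\[N_t:=\#\{\text{clusters that meet }O_t\},\qquad Z_t:=\#(O_t\setminus G),\qquad\Lambda(t):=\Ex N_t.\]

\begin{lemma}\label{lem:shatter}
$\Ex Z_t=o(1)$, uniformly over $t\in[L/2,L]$.
\end{lemma}
\begin{proof}
We sum Lemma~\ref{lem:pair}, with $u=s$, over the pairs with $r<D(a,b)\le R$. Note that $e^{-t}\,\#\Net\le e^{O(\Delta)}$. For each $a$ there are at most $e^{O(\Delta)}$ points $b$ with $r<D(a,b)\le\ln d$. These pairs contribute at most
\[\exp\big(-sr^2/4+O(\Delta)\big)=\exp\big(-d\sqrt{\ln d}/10+O(\Delta)\big)=o(1).\]
For each $a$ there are at most $e^{L/3+O(\Delta)}$ points $b$ with $\ln d<D(a,b)\le R$. These pairs contribute at most $e^{L/3-s+O(\Delta)}=o(1)$.
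\end{proof}

\subsection{Counting Clusters}

For compact $U\subset[0,1]^d$, let $p_U(u):=\Prob(F_u\cap U\ne\emptyset)$. The next lemma shows that if $p_U(u)=e^{-u+o(u)}$, then $p_U$ decays at rate $1-o(1)$ just after $u$.

\begin{lemma}\label{lem:ifra}
For $u>0$ and $x\ge0$, we have $e^{-x}p_U(u)\le p_U(u+x)\le p_U(u)^{1+x/u}$.
\end{lemma}
\begin{proof}
Given $X_u$, any $q\in F(X_u)\cap U$ remains in $F(X_{u+x})$ with probability $e^{-x}$. This proves the lower bound. For the upper bound we recall the argument of~\cite{BS}. We claim that, for $c\ge1$ and bounded measurable $f\ge0$ that is nondecreasing in each coordinate,
\[\Ex\big[f(E/c)^c\big]\le\big(\Ex f(E)\big)^c.\]
With one coordinate, the sets $\{f>y\}$ are half-lines, so $\Prob(f(E/c)>y)^{1/c}=\Prob(f(E)>y)$. The claim follows by applying Minkowski's inequality to $f=\int_0^\infty1_{\{f>y\}}\,dy$. With more coordinates, apply this case to the last one, and then apply induction to the average of $f$ over the last coordinate. Finally, take $c=1+x/u$, and let $f(E)$ be the indicator of $F_u\cap U\ne\emptyset$.
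\end{proof}

For a cluster $C$, let $U(C)$ be the set of points of $F(X_s)$ within distance $\epsilon$ of $C$. Given $X_s$, the cluster meets $O_t$ with probability $p_{U(C)}(t-s)$. Since $\#C\le e^{O(\Delta)}$, Lemma~\ref{lem:pair} gives
\begin{equation}\label{eq:pC}
\Lambda(t)=\Ex\sum_Cp_{U(C)}(t-s),\qquad p_{U(C)}(t-s)\le e^{-(t-s)+O(\Delta)}.
\end{equation}

\begin{lemma}\label{lem:center}
There are constants $b_d$, with $\beta_d-o(d)\le b_d\le L/2+O(\Delta)$, such that $\Lambda(b_d+x_d)\to e^{-x}$ whenever $x_d\to x\in\mathbb R$.
\end{lemma}
\begin{proof}
Since $t-s\ge L/10$ for $t\ge L/2$, Lemma~\ref{lem:ifra} and~(\ref{eq:pC}) imply that
\begin{equation}\label{eq:hazard}
e^{-x}\Lambda(t)\le\Lambda(t+x)\le e^{-x(1-O(\Delta/L))}\Lambda(t)\qquad\text{for }L/2\le t\le t+x\le L.
\end{equation}
In particular, $\Lambda$ is continuous. Also $\Lambda(t)\le\Ex\,\#O_t\le e^{L/2-t+O(\Delta)}$. It therefore suffices to prove that
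\begin{equation}\label{eq:Lambdalower}
\Lambda(L/2)\ge e^{\beta_d-L/2-o(d)}.
\end{equation}
Indeed, the right side tends to infinity, so we can then choose $b_d\in(L/2,L)$ with $\Lambda(b_d)=1$. All the assertions follow from~(\ref{eq:hazard}) and the two bounds on $\Lambda$.

Let $t=L/2$ and fix $\eta\in(0,1/4)$. Let $W$ be the sum of $\nu_q(\conv(S))$ over the vertices $(u,q)$ with $u\ge t$ and $\min_i\sigma_i\ge\eta$. The integral of $1/\sigma$ over $\{\sigma\ge\eta\}$ is $\pi-2\arcsin(2\eta)$. So Lemmas~\ref{lem:count} and~\ref{lem:lower}, with~(\ref{eq:stirling}), give
\[\Ex W\ge\exp\big(\beta_d-t-c_0\eta d-o(d)\big)\]
for an absolute constant $c_0$.

Choose as \emph{centers} the points of $O_t\setminus G$ and one point of each cluster that meets $O_t$. Each vertex counted in $W$ has $q\in F_t$, so it can be assigned to a center $a$ with $|q-a|\le r+\epsilon\le2r$. Then $|y-q|^2\ge(1-r)|y-a|^2-4r$ for all $y\in\mathbb R^d$. The densities of the measures $\nu_q$ assigned to $a$ are thus all bounded by a single function, whose integral is
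\[(1-r)^{-d/2}\,e^{2rd/\eta^4}=e^{o(d)}.\]
The simplices have disjoint interiors by Lemma~\ref{lem:vertex}, so each center receives total weight at most $e^{o(d)}$. Hence $W\le e^{o(d)}(N_t+Z_t)$. Taking expectations, using Lemma~\ref{lem:shatter}, and then letting $\eta\to0$ proves~(\ref{eq:Lambdalower}).
\end{proof}

It remains to see that distant clusters hardly interact. For $a\in\Net$, let $K_a$ be the union of the sets $H_{q'}$ with $D(q',a)\le1$.

\begin{lemma}\label{lem:overlap}
If $D(q,a)\ge R-1$, then $H_q\cap K_a$ has measure at most $\exp(-2d^{2/3})$.
\end{lemma}
\begin{proof}
Let $\kappa:=d^{2/3}$, $\tau_0:=\cos$ and $\tau_1:=\sin$. If $\phi(q')=\phi(a)+h$ with $|h|\le1$, then
\[\sqrt{Q_{q'}(\omega)}\le e^\kappa\prod_{i=1}^d\big(\tau_{\omega_i}(\phi_i(a))+|h_i|\big)e^{-\kappa h_i^2}\le e^\kappa\prod_{i=1}^d\Big(\tau_{\omega_i}(\phi_i(a))+\frac1{2\sqrt\kappa}\Big).\]
Bound the minimum of $Q_q(\omega)$ and $\sup_{q'}Q_{q'}(\omega)$ by their geometric mean, and sum over $\omega$. The measure of $H_q\cap K_a$ is then at most
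\[e^\kappa\prod_{i=1}^d\Big(\cos(\phi_i(q)-\phi_i(a))+\kappa^{-1/2}\Big)\le\exp\Big(\kappa+\frac{4d}{\sqrt\kappa}-\frac{D(q,a)^2}2\Big).\]
Here we used that $\cos x+y\le e^{-x^2/2}(1+4y)$ for $|x|\le\pi/2$ and $y\ge0$. The exponent is at most $(5-8+o(1))d^{2/3}$.
\end{proof}

\begin{lemma}\label{lem:poisson}
If $t=b_d+x_d$ and $x_d\to x\in\mathbb R$, then $N_t$ converges in distribution to a Poisson variable with mean $\mu:=e^{-x}$.
\end{lemma}
\begin{proof}
Let $z\in(0,1]$. Given $X_s$, the events that the various clusters meet $O_t$ are increasing in the lowest heights of $X_t\setminus X_s$, which are independent. Harris's inequality~\cite{Har} gives
\[\Ex\big[z^{N_t}\mid X_s\big]\ge\prod_C\big(1-(1-z)\,p_{U(C)}(t-s)\big).\]
By~(\ref{eq:pC}), the probabilities on the right are uniformly $o(1)$. Jensen's inequality and Lemma~\ref{lem:center} now give $\Ex z^{N_t}\ge e^{-\mu(1-z)}-o(1)$.

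For the reverse inequality we count clusters by a local rule. Order $\Net$, and call $a\in O_t$ a \emph{leader} if it precedes all other points of $O_t$ within distance $r$. Let $N'$ be the number of leaders. For $O\subset\Net$, let $\pack(O)$ be the largest size of a subset of $O$ whose pairwise distances exceed $r$. Then
\[N_t-Z_t\le N'\le\pack(O_t)\le N_t+Z_t.\]
For the first inequality, note that the first point of $O_t$ in a cluster is a leader unless it is within distance $r$ of a point of $O_t\setminus G$, and each such point affects at most one cluster. By Lemma~\ref{lem:shatter}, the variables $N_t$, $N'$ and $\pack(O_t)$ coincide with high probability, and their means tend to $\mu$. Put $\psi(z):=\Ex z^{N'}$.

Whether $a$ is a leader depends only on $X_t\cap K_a$. This event is therefore independent of
\[V_a:=\pack\big(\{b\in\Net\mid D(a,b)>R,\ b\text{ is within distance }\epsilon\text{ of }F(X_t\setminus K_a)\}\big).\]
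If $a$ is a leader and $a\in G$, then all other leaders are more than $R$ away from $a$, so $N'-1\le V_a$. Hence
\begin{equation}\label{eq:psi}
\psi'(z)=\sum_{a\in\Net}\Ex\big[z^{N'-1};\ a\text{ is a leader}\big]\ge\sum_{a\in\Net}\Prob(a\text{ is a leader})\;\Ex z^{V_a}-\Ex Z_t.
\end{equation}

Given $X_t\setminus K_a$, choose $V_a$ points that realize the packing, and for each of them a point $q\in F(X_t\setminus K_a)$ within distance $\epsilon$. By Lemma~\ref{lem:overlap}, each such $q$ fails to lie in $F(X_t)$ with conditional probability at most $\delta:=L\exp(-2d^{2/3})$. It follows that
\[(1-\delta)\,\Ex V_a\le\Ex\pack(O_t)=O(1),\qquad\Prob\big(\pack(O_t)<V_a\big)\le\delta\,\Ex V_a=o(1).\]
Thus $\Ex z^{V_a}\ge\psi(z)-o(1)$, uniformly in $a$ and $z$, and~(\ref{eq:psi}) becomes $\psi'\ge\mu\psi-o(1)$. Integrating the derivative of $e^{-\mu z}\psi(z)$ from $z$ to $1$ gives $\psi(z)\le e^{-\mu(1-z)}+o(1)$. So the generating function of $N_t$ converges to that of the Poisson law.
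\end{proof}

\subsection{Limit Laws}

We can now answer both parts of our question.

\begin{theorem}\label{thm:gumbel}
Let $P$ be uniformly distributed over the probability distributions on $\{0,1\}^d$. There are constants
\[b_d=\frac12\,d\ln d+d\ln\ln d+d\ln\frac{\pi\sqrt e}4+o(d)\]
such that $\Prob\big(2^d\lambda(P)\le b_d+x\big)\to\exp(-e^{-x})$ for each $x\in\mathbb R$.
\end{theorem}
\begin{proof}
Take $b_d$ from Lemma~\ref{lem:center}, and let $t=b_d+x$. We have $M<t$ exactly when $O_t=\emptyset$, that is, when $N_t=Z_t=0$. By Lemmas~\ref{lem:shatter} and~\ref{lem:poisson}, $M-b_d$ converges to the Gumbel law. By~(\ref{eq:Sigma}), $2^d\lambda(P)-M\to0$ in probability.

Lemma~\ref{lem:upper}, with $t=b_d$ and $B=(0,1)^d$, now gives $1-e^{-1}-o(1)\le e^{\beta_d-b_d+d/k+o(d)}$ for every fixed $k\geq 2$. So $b_d\le\beta_d+o(d)$, which matches the lower bound in Lemma~\ref{lem:center}.
\end{proof}

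\begin{theorem}\label{thm:shape}
Let $P$ and $b_d$ be as in Theorem~\ref{thm:gumbel}.
\begin{enumerate}
\item Almost surely, exactly one product distribution $Q_{q^*}$ attains the weight $\lambda(P)$. For each bounded measurable $g$,
\[\frac1d\sum_{i=1}^dg(q_i^*)\longrightarrow\int_0^1\frac{g(y)\,dy}{\pi\sqrt{y(1-y)}}\quad\text{in probability}.\]
\item Fix $x\in\mathbb R$. With high probability, the distributions $Q_q$ with $w(q)\ge2^{-d}(b_d+x)$ can be divided into groups so that total variation distances are at most $2(\ln d)^{-1/4}$ within a group, and at least $1-\exp(-d^{2/3})$ between groups. The number of groups converges in distribution to a Poisson variable with mean $e^{-x}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Uniqueness is part of Lemma~\ref{lem:vertex}. We may assume that $0\le g\le1$. Fix $\eta\in(0,1/2)$, and let $B$ be the set of $q$ for which $\frac1d\sum_ig(q_i)$ differs from $\int g\,d\alpha$ by more than $2\eta$. Apply Lemma~\ref{lem:upper} with $k=\eta^{-2}$ and $t=b_d-\sqrt d=\beta_d+o(d)$. Under $\gamma$, the mean of $\frac1d\sum_ig(q_i)$ tends to $\int g\,d\alpha$, so Hoeffding's inequality gives $\gamma(B)\le2e^{-2\eta^2d}$. Hence
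\[\Prob(q^*\in B)\le\Prob(M<b_d-\sqrt d)+e^{-\eta^2d+o(d)}=o(1).\]

(2) Call a subset of $[0,1]^d$ \emph{split} if any two of its points are at distance at most $2r$ or at least $R-1$. Such a set divides into groups of nearby points, and by~(\ref{eq:tv}) these satisfy the stated bounds. If $Z_t=0$, then $F(X_t)$ is split and has exactly $N_t$ groups. Let $t_\pm:=b_d+x\pm1/d$. By Lemmas~\ref{lem:shatter} and~\ref{lem:poisson}, each of $F_{t_-}$ and $F_{t_+}$ is split with high probability, and its number of groups converges to the Poisson law with mean $e^{-x}$. By~(\ref{eq:Sigma}), with high probability
\[F_{t_+}\subset\{q\mid w(q)\ge2^{-d}(b_d+x)\}\subset F_{t_-}.\]
A subset of a split set is split and has no more groups, so the result follows.
\end{proof}

\section{Interpretation}

In the Bayesian network that opens~\cite{PL}, the product of the marginals is reported to carry a weight near $0.104$, while another product distribution carries $0.94$. A gap of this kind is the rule, and it widens with the dimension.

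\begin{corollary}
Let $P$ be uniformly distributed, and let $\bar q$ be its vector of marginal means. Then
\[\frac{d\ln d}2\cdot\frac{w(\bar q)}{\lambda(P)}\]
converges in distribution to an exponential variable with mean $1$. Moreover, the entropy per coordinate of $Q_{\bar q}$ tends in probability to $\ln2$, while that of $Q_{q^*}$ tends to $2\ln2-1$.
\end{corollary}
\begin{proof}
Each $\bar q_i$ has the $\mathrm{Beta}(2^{d-1},2^{d-1})$ distribution, whose variance is below $2^{-d}$. So, with high probability, all the $\bar q_i$ are within $2^{-d/3}$ of $1/2$. This gives the first entropy limit. It also gives $2^dw(\bar q)=(1+o(1))\,T(\frac12,\dots,\frac12)$, and $T(\frac12,\dots,\frac12)$ is exponential with mean $1$. The limit of the ratio follows from Theorem~\ref{thm:gumbel}. Finally, apply Theorem~\ref{thm:shape} to the binary entropy function, whose mean under $\alpha$ is $2\ln2-1$.
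\end{proof}

These results call for care in reading the optimal component as a mechanism behind a source. A random source has nearly fair marginals, yet about two thirds of the biases of its optimal component lie outside $[1/4,3/4]$. Moreover, taking $x$ very negative in Theorem~\ref{thm:shape} shows that, with high probability, any fixed number of almost mutually singular components have weight $(1-o(1))\lambda(P)$. Strong biases in the optimal component can thus arise from chance alone, and the scale $2^{-d-1}d\ln d$ is the baseline against which its weight should be compared.

The results are asymptotic, and we make no claim about their accuracy for small $d$. The centering $b_d$ may be taken to be the $e^{-1}$-quantile of $2^d\lambda(P)$, but we have evaluated it only up to $o(d)$. Finding its further terms remains open.

\end{document}
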